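# Managing Self-Learning Experts without Knowing Their Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-procedure manages $K$ self-learning experts in a stochastic environment. In each round it trains at most $M$ experts and deploys one of them. The M-LCB algorithm of Latypov et al. must be given a valid regret bound for every expert, and it deploys smoothed decisions. We show that neither is needed when $M\ge2$, and we determine the minimax regret up to absolute constants. Suppose that an optimal expert has pseudo-regret at most $U(n)$ after $n$ updates, for some unknown nonnegative concave function $U$. Then our algorithm, M-FTL, has expected regret
$$
O\Big(\tfrac KM\,U\big(\tfrac{MT}{K}\big)+\sqrt{KT/M}+\sqrt{T\log M}\Big)
$$
at every horizon $T$, however the other experts behave. A lower bound with bounded losses matches this rate for every $U$, even if $U$ is known. When the best expert is separated by a gap, the pseudo-regret exceeds that expert's own by an amount independent of $T$. For $M=1$, no procedure attains the displayed rate for all $U$ at once.

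## 1 Introduction

Suppose a forecasting service keeps $K$ models and can afford to update only $M$ of them after each observation. It has to choose which models to train and whose forecast to publish. A model that looks poor may be unsuitable, or it may only be undertrained. If the operator knew how fast each model learns, confidence intervals could separate the two cases. These rates are rarely known, and some candidates may never converge.

Latypov, Suvorikova, Kroshnin, Gasnikov and Dorn [1] formalized this problem. They assume that every expert has a known anytime regret bound of order $\beta n^\alpha$. Their main theorem bounds the regret of M-LCB, with probability $1-\delta$, by
$$
O\Big(\beta\,(K/M)^{1-\alpha}T^\alpha+\sqrt{(KT/M)\log(KT/\delta)}\Big).\tag{1}
$$
They ask whether one can adapt to unknown rates, and whether gap-dependent guarantees exist. This paper strengthens (1) and answers both questions.

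- **A rate-free meta-algorithm (M-FTL).** For $M\ge2$, it needs no regret bounds, horizon, confidence level or smoothing wrapper. Only the comparator expert has to learn.
- **The exact rate.** We remove the factor $\sqrt{\log(KT)}$ from the exploration term of (1), leaving an additive $\sqrt{T\log M}$, and we allow any concave learning curve (Theorem 1). The dependence on $K,M,T,\delta$ and the curve is optimal up to absolute constants (Theorem 2).
- **A gap-dependent guarantee.** The total cost of deploying suboptimal experts stays bounded over an infinite horizon (Theorem 3).
- **The threshold for adaptation.** For $M=1$ the same rate is attainable when the curve is known, and unattainable when it is not (Proposition 1).

### 1.1 Related works

**Self-learning experts.** The closest work is [1], whose protocol we use. Successive halving adapts to unknown convergence rates when the goal is to identify a good learner [11]. Here every deployment is charged.

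**Model selection at the meta-level.** The methods of [2–5] train one learner per round. For an unknown rate $\beta\sqrt n$, their guarantees are quadratic in $\beta$, and this price cannot be avoided in general [3, 6]. Bibaut et al. [12] combine forced exploration with greedy selection, also with one learner per round. Gap-dependent bounds for one learner per round appear in [4, 7], with an overhead that grows logarithmically in $T$. The quantity $U(pT)/p$ for a learner trained at frequency $p$ appears in [3], where it is obtained through smoothing.

**Bandits with additional observations.** For arms that do not learn, the minimax rate is $\sqrt{KT/M}+\sqrt{T\log K}$ [8, 9]. Our two-layer design follows the hierarchical approach of [9]. Our inner rule is a weighted version of FTL-robin, which Degenne et al. [10] use as a baseline for fixed arms. Its analysis for learning experts is the main new part of this paper.

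**Other ingredients.** We use linearly increasing averaging weights, whose summability was exploited for Q-learning in [13]. The training schedule is the power-of-two construction from pinwheel scheduling [14].

**Table 1.** Guarantees for the learning curve $\beta\sqrt n$, with $\beta\ge1$ and $r=K/M$.

| Algorithm | Budget | Rates supplied | Regret |
|---|---|---|---|
| Corralling [2–4] | $M=1$ | none | $\tilde O(\beta^2\sqrt{KT})$ |
| Data-driven balancing [5] | $M=1$ | none | $\tilde O(\beta K\sqrt T+\beta^2\sqrt{KT})$ |
| M-LCB [1] | $M\ge1$ | all $K$ | $O(\beta\sqrt{rT}+\sqrt{rT\log(KT/\delta)})$ |
| **M-FTL** | $M\ge2$ | none | $O(\beta\sqrt{rT}+\sqrt{rT\log(e/\delta)}+\sqrt{T\log M})$ |

## 2 Problem Setup

Section 2.1 gives the protocol, Section 2.2 defines regret, and Sections 2.3 and 2.4 describe the experts. Throughout, $K\ge2$, $1\le M\le K$, $\delta\in(0,1)$, and
$$r:=K/M,\qquad \lambda:=\log(e/\delta).$$
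The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Procedure protocol

Let $\ell:\mathbf U\times\mathbf E\to[0,1]$ be a loss and $D$ an unknown distribution on $\mathbf E$. At the start of round $t$, expert $k\in[K]$ holds a decision $u_k^t\in\mathbf U_k\subseteq\mathbf U$.

> **Protocol.** For $t=1,2,\dots$:
> 1. Using past observed losses and its own randomness, the meta-procedure picks $S_t\subseteq[K]$ with $|S_t|\le M$ and an advisor $i_t\in S_t$. It deploys $u^t=u_{i_t}^t$.
> 2. An outcome $\xi^t\sim D$ is drawn independently of everything so far.
> 3. For each $k\in S_t$, the loss $\ell(u_k^t,\xi^t)$ is observed and expert $k$ is updated.

An update is an arbitrary, possibly randomized, function of the expert's training data. Experts outside $S_t$ do not change. In [1] the procedure may also deploy a smoothed version of the advisor's earlier decisions. Our upper bounds do not use this option, and our lower bounds remain valid with it.

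### 2.2 Regret

Put $L(u)=\mathbb E\,\ell(u,\xi)$, $L_k^\star=\inf_{u\in\mathbf U_k}L(u)$ and $L^\star=\min_kL_k^\star$. The regret and the pseudo-regret are
$$
\mathrm{Reg}(T)=\sum_{t\le T}\big(\ell(u^t,\xi^t)-L^\star\big),\qquad 
\overline{\mathrm{Reg}}(T)=\sum_{t\le T}\big(L(u^t)-L^\star\big).
$$
They have the same expectation. We bound both through
$$\mathcal R(T):=\max_{t\le T}\max\{\mathrm{Reg}(t),\overline{\mathrm{Reg}}(t)\}.$$

### 2.3 Self-learning experts

Let $n_k^t$ be the number of updates of expert $k$ before round $t$, and let $\tau_k(n)$ be the round of its $n$-th update. With $\tau=\tau_k(n)$, set
$$
x_{k,n}=\ell(u_k^\tau,\xi^\tau),\qquad g_{k,n}=L(u_k^\tau)-L^\star\in[0,1].
$$
The expert's pseudo-regret, regret and accumulated noise are
$$
G_k(n)=\sum_{i\le n}g_{k,i},\qquad R_k(n)=\sum_{i\le n}(x_{k,i}-L^\star),\qquad Z_k(n)=R_k(n)-G_k(n).
$$

**Definition 1 (Envelope).** An *envelope* is a nondecreasing function $U:(0,\infty)\to[0,\infty)$ such that $U(s)/s$ is nonincreasing. Expert $h$ is *$(U,\delta)$-bounded* if at least one of the events
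$$\{G_h(n)\le U(n)\text{ for all }n\},\qquad\{R_h(n)\le U(n)\text{ for all }n\}$$
has probability at least $1-\delta$. We call that event the *envelope event*.

For an optimal expert, the second event is the one assumed in [1]. We need the condition for one expert only, and neither $h$ nor $U$ is revealed.

### 2.4 Examples

Every nonnegative concave function on $(0,\infty)$ is an envelope. This includes $\beta s^\alpha$ for $\alpha\in[0,1]$, as for gradient methods and bandit algorithms, and $\beta\log(1+s)$. If a suboptimal expert $h$ has envelope $U_h$ relative to its own optimum, Definition 1 holds with $U(s)=U_h(s)+(L_h^\star-L^\star)s$. The comparator can therefore be a fast learner with a small bias.

## 3 The M-FTL algorithm

Let $M\ge2$. The algorithm accepts an optional *priority vector* $p\in[0,1]^K$ with $\sum_kp_k\le M$. Define
$$r_k:=1/\max\{p_k,1/r\}\in[1,r].\tag{2}$$
The default is $p_k=M/K$, which gives $r_k=r$.

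**Lemma 1 (Schedule).** The experts can be partitioned into $J\le\lfloor M/2\rfloor$ cells, each of size at most $12r$, with the following property. Every expert $k$ is assigned a residue class modulo an integer $d_k\le12r_k$, and the classes within a cell are disjoint.

Each cell receives two training slots. One follows the schedule, and the other goes to the expert with the best score.

**Definition 2 (Scores, leaders and scouts).** Let $W_k(0)=0$ and
$$W_k(n)=\frac{2}{n(n+1)}\sum_{i\le n}i\,x_{k,i}.$$
The *leader* of cell $A$ in round $t$ is $j_t^A\in\arg\min_{k\in A}W_k(n_k^t)$. We write $y_t^A$ for its loss in that round. The *scout* of $A$ is the member whose residue class contains $t$, if there is one.

> **Algorithm 1: M-FTL.** Fix a schedule from Lemma 1. For $t=1,2,\dots$:
> 1. Let $S_t$ consist of all leaders and scouts.
> 2. Draw a cell $A_t$ with probabilities $w_t^A\propto\exp(-\eta_t\sum_{s<t}y_s^A)$, where $\eta_t=\sqrt{8(\log J)/t}$.
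> 3. Deploy the current decision of $i_t=j_t^{A_t}$.
> 4. Update the experts in $S_t$ and their scores.

We have $|S_t|\le2J\le M$. Since $W_k(n)=\frac{n-1}{n+1}W_k(n-1)+\frac2{n+1}x_{k,n}$, the algorithm stores $O(K)$ numbers.

A low score says nothing about an expert's next decision. However, the excess losses $g_{k,n}$ are nonnegative, so a low score does show that its recent rounds as leader were cheap. The analysis charges each leader afterwards in this way, which replaces smoothing. The estimation errors of different experts are then added up rather than controlled by a union bound, which removes the logarithm.

## 4 Regret bounds

We begin with a bound that assumes nothing about the experts. For real $N>0$, define the random variable
$$\rho_h(N):=\sup_{n\ge1}\frac{G_h(n)}{\max\{n,N\}}.$$

**Lemma 2 (Regret bounds).** Let $M\ge2$. For every $h$ and $T$, with probability at least $1-\delta/2$, M-FTL satisfies
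$$\mathcal R(T)\le C\Big(T\rho_h(T/r_h)+\sqrt{rT\lambda}+\sqrt{T\log M}\Big).$$

An envelope turns this into an explicit rate.

**Theorem 1 (Convergence rates).** Let $M\ge2$, and let some expert $h$ be $(U,\delta)$-bounded. For every $T$, with probability at least $1-2\delta$, M-FTL satisfies
$$
\mathcal R(T)\le C\Big(r_h\,U(T/r_h)+\sqrt{\tfrac{KT}{M}\log\tfrac e\delta}+\sqrt{T\log M}\Big).\tag{3}
$$
With $\log(e/\delta)$ replaced by $\log(e\log(eT)/\delta)$, the bound holds for all $T$ simultaneously. If $G_h\le U$ almost surely, then (3) without the factor $\log(e/\delta)$ bounds $\mathbb E\,\mathrm{Reg}(T)$.

The first term is always at most $rU(T/r)$. For $U(s)=\beta s^\alpha$, this equals $\beta(K/M)^{1-\alpha}T^\alpha$. The next theorem shows that every term is necessary.

**Theorem 2 (Lower bound).** Fix $M\ge1$, a horizon $T$ and any meta-procedure.

(a) There is a priority vector $p$, with $r_h$ as in (2), for which the following holds. For every $h$ and every envelope $U$, there is an instance in which $h$ is optimal, $G_h\le U$ surely, and
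$$\mathbb P\Big(\overline{\mathrm{Reg}}(T)\ge\tfrac12\min\{T,\,r_hU(T/r_h)\}\Big)\ge\tfrac12.$$

(b) Let $\delta\le1/16$ and $0<\Delta\le1/8$ satisfy $176\Delta^2T\le r\log(1/\delta)+\log K$. There is an instance of non-learning experts, whose best expert beats the others by at least $\Delta$, such that
$$\mathbb P\big(\overline{\mathrm{Reg}}(T)\ge\Delta T/2\big)\ge\delta.$$

All losses in these instances lie in $[0,1]$.

**Proof idea.** In (a), $p_k$ is the frequency with which the procedure trains expert $k$ when all experts look alike. We let expert $h$ improve only after about $2T/r_h$ updates. Part (b) consists of two standard testing arguments. Details are in Appendix B.

By part (a), however a procedure favors some experts over others, M-FTL matches its learning terms with a suitable $p$.

**Corollary 1 (Minimax regret).** Let $M\ge2$ and let $U$ be an envelope. Over the instances in which an optimal expert satisfies $G_h\le U$ almost surely, the minimax expected regret is within absolute constant factors of
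$$\min\Big\{T,\ \tfrac KM\,U\big(\tfrac{MT}K\big)+\sqrt{KT/M}+\sqrt{T\log M}\Big\}.$$
M-FTL with default priorities attains this rate for all $U$ and $T$ at once.

*Proof.* Theorem 1 gives the upper bound. In Theorem 2(a), some $h$ has $p_h\le M/K$, and hence $r_h=r$. In Theorem 2(b), take $\delta=1/16$ and the largest admissible $\Delta$. Since $\overline{\mathrm{Reg}}\ge0$, both parts give lower bounds in expectation. Take the larger one. ∎

Keeping $\delta$ general in Theorem 2(b) shows that the dependence on $\delta$ in (3) is also optimal.

### 4.1 Gap-dependent regret

**Theorem 3 (Bounded overhead).** Let $M\ge2$ and $\Delta\in(0,1]$. Suppose that $h$ is $(U,\delta)$-bounded and that $L_k^\star\ge L^\star+\Delta$ for all $k\ne h$. Let $N>0$ satisfy $U(N)\le\Delta N/16$, and put
$$V=r_h\Delta N+\frac{r\log(e/\delta)+\log M}{\Delta}.$$
With probability at least $1-2\delta$, M-FTL satisfies
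$$\sum_{t\ge1:\ i_t\ne h}\big(L(u^t)-L^\star\big)\le CV.$$
On this event, $\overline{\mathrm{Reg}}(T)\le G_h(T)+CV$ for all $T$.

Thus logarithmic pseudo-regret of the best expert carries over with leading constant one. Taking the largest admissible $T$ in Theorem 2(b) shows that the second term of $V$ cannot be reduced in general.

### 4.2 A budget of one

**Proposition 1.** Let $M=1$.

(a) Given $U,T,\delta$, there is a procedure with the following guarantee. If some expert is $(U,\delta)$-bounded, then $\mathcal R(T)\le C(KU(T/K)+\sqrt{KT\lambda})$ with probability at least $1-2\delta$.

(b) Given $\beta\ge0$ and $\alpha\in(0,1]$, there is a procedure with the following guarantee. Whenever some $h$ has $R_h(n)\le\beta n^\alpha$ for all $n$,
$$\mathrm{Reg}(T)\le K+(1+1/\alpha)\beta K^{1-\alpha}T^\alpha\quad\text{for all }T.$$

(c) Let $K=2$. Suppose a procedure has expected regret $R_0$ at horizon $T$ on the constant losses $(\frac12,1)$. Then there is an instance with $G_2\le4R_0$ on which its expected regret is at least $T/4$.

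By (c), the expected-regret bound of Theorem 1 cannot hold for all $U$ when $M=1$, since it would give $O(\sqrt T)$ on both instances. This is an elementary form of the known obstruction [3, 6]. The rule behind (a) and (b) is close to regret balancing [15], and its bonus has the form used for ordinary bandits in [16].

Part (b) has no $\sqrt{KT}$ term because an envelope on $R_h$ also restricts the noise. Our lower bounds concern envelopes on $G_h$.

### 4.3 Comparison with existing results

Theorem 1 implies (1) for $M\ge2$ under weaker hypotheses. Proposition 1(b) does so for $M=1$.

The gain over M-LCB can be polynomial in $T$. Let $K>M\ge2$, $\alpha\in(1/2,1)$ and $T\ge r$. Give expert 1 constant loss $0$ and declared regret bound $0$. Give the other experts the valid declared bound $n^\alpha$ and the constant loss
$$\Delta=\tfrac12\big(2+MT/(K-1)\big)^{\alpha-1}.$$
Their lower confidence bounds are $\Delta-n^{\alpha-1}$. M-LCB trains them evenly, so these bounds stay negative through round $T$, while that of expert 1 is $0$. It therefore incurs regret $\Delta T\ge\frac14r^{1-\alpha}T^\alpha$. On the same instance, M-FTL has expected regret $O(\sqrt{rT}+\sqrt{T\log M})$.

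For known unequal rates $\beta_kn^\alpha$ with $\alpha<1$, put $b_k=\beta_k^{1/(1-\alpha)}$ and $p_k=\min\{1,Mb_k/\sum_jb_j\}$. The first term of (3) is then at most
$$T^\alpha\max\Big\{\beta_h,\ \Big(\tfrac1M\textstyle\sum_jb_j\Big)^{1-\alpha}\Big\},$$
which recovers the refined bound in [1]. If the supplied rates are wrong, the default guarantee still holds.

Finally, for $1/2<\alpha<1$ the lower bound in [1] uses unbounded losses, and it holds for every choice of expert algorithms. Theorem 2 instead chooses the experts, and it stays within the bounded-loss class of the upper bound.

## 5 Proofs

**Organization.** We first prove two deterministic facts about weighted averages and use them to bound the cost of one cell. Lemma 2 and Theorem 1 then follow. The schedule, the noise estimate and the results of Sections 4.1 and 4.2 are proved in Appendix A.

For each expert, split the score into signal and noise:
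$$
\gamma_k(n)=\frac2{n(n+1)}\sum_{i\le n}i\,g_{k,i},\qquad \zeta_k(n)=W_k(n)-L^\star-\gamma_k(n).
$$
Put $\bar\gamma_k(m)=\sup_{n\ge m}\gamma_k(n)$ and $\bar\zeta_k(m)=\sup_{n\ge m}|\zeta_k(n)|$. Both are nonincreasing and lie in $[0,1]$.

**Lemma 3 (Weighted averages).** Fix an expert and drop its index.

(i) For real $N>0$, we have $\bar\gamma(m)\le2\rho(N)$ for all $m>N$, and $\sum_{1\le m\le N}\bar\gamma(m)\le6N\rho(N)$.

(ii) Let $\mathcal N$ be a finite set of positive integers with maximum $a$. If $f\ge0$ is nonincreasing and $\gamma\le f$ on $\mathcal N$, then
$$\sum_{n\in\mathcal N}g_{n+1}\le2\sum_{n=1}^a\big(f(n)+1/n\big).$$

*Proof.* (i) For $n>N$ we have $\gamma(n)\le2G(n)/n\le2\rho(N)$. Treating $n>N$ and $m\le n\le N$ separately gives
$$\bar\gamma(m)\le2\rho(N)+\sum_{i\le N}\frac{2i\,g_i}{(i\vee m)((i\vee m)+1)}.$$
Summed over all $m\ge1$, the coefficient of $g_i$ equals $4i/(i+1)\le4$. Now use $G(\lfloor N\rfloor)\le N\rho(N)$.

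(ii) Let $I$ be the set of integers in $[a/2,a]$, so that $|I|\ge(a+1)/2$. Each $n\in I\setminus\{a\}$ satisfies $(a+1)/2\le n+1\le a$. Therefore
$$
\sum_{n\in I}g_{n+1}\le1+\frac2{a+1}\sum_{i\le a}ig_i=1+a\gamma(a)\le1+af(a)\le2\sum_{n\in I}\big(f(n)+1/n\big).
$$
Apply induction to $\mathcal N\setminus I\subseteq[1,a/2)$. ∎

Fix an expert $h$, its cell $A$, its period $d=d_h$, and $\varepsilon\in(0,1]$. Define
$$Y_k=\sum_{m\ge1}(\bar\zeta_k(m)-\varepsilon)^+,\qquad Y=dY_h+\sum_{k\in A}Y_k.$$

**Lemma 4 (Noise).** With probability at least $1-\delta/7$, we have $Y\le Cr\lambda/\varepsilon$.

For any cell $B$ and any $k\in B$, define the cost of $k$ as leader and the cost of the cell:
$$q_k(T)=\sum_{t\le T:\ j_t^B=k}\big(L(u_k^t)-L^\star\big),\qquad Q_B(T)=\sum_{k\in B}q_k(T).$$

**Lemma 5 (One cell).** The following hold on every trajectory and for every $T$.

(a) $Q_A(T)\le C\big(T\rho_h(T/r_h)+\varepsilon T+r/\varepsilon+Y\big)$.

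(b) If $\rho_h(N)\le\varepsilon/2$ and $L_k^\star\ge L^\star+4\varepsilon$ for all $k\in A\setminus\{h\}$, then
$$\sum_{k\in A\setminus\{h\}}q_k(T)\le C\big(r_hN\varepsilon+r/\varepsilon+Y\big).$$

*Proof.* **Step 1: The leader's score.** The schedule guarantees $n_h^t\ge m_t:=\lfloor(t-1)/d\rfloor$. Put $e_t=2$ for $t\le d$, and $e_t=\bar\gamma_h(m_t)+\bar\zeta_h(m_t)$ for $t>d$. The sequence $e_t$ is nonincreasing. In round $t$, the score of $h$ is at most $L^\star+e_t$, and hence so is the leader's score.

**Step 2: Charging a leader.** For $k\in A$, let
$$\mathcal N_k=\{n_k^t:\ t\le T,\ j_t^A=k,\ n_k^t\ge1\}.$$
Let $a_k$ be its maximum, or $0$ if it is empty. The function $f_k(n)=e_{\tau_k(n)}+\bar\zeta_k(n)$ is nonincreasing. If $k$ leads in round $t$ with $n_k^t=n\ge1$, then $\tau_k(n)<t$, so Step 1 gives
$$\gamma_k(n)\le e_t+\bar\zeta_k(n)\le f_k(n).$$

Leaders are trained, so $k$ leads at most once at each count $n$, at cost $g_{k,n+1}$. The count $n=0$ costs at most $1$. Lemma 3(ii) and the bound $\sum_{n\le a}1/n\le2\sqrt a\le\varepsilon a+1/\varepsilon$ yield
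$$q_k(T)\le\frac3\varepsilon+2\sum_{n\le a_k}\big(f_k(n)+\varepsilon\big).\tag{4}$$

**Step 3: Summing over the cell.** At most two members of $A$ are trained in a round, so $\sum_{k\in A}a_k\le2T$. For the same reason, with $H=\sum_{1\le m\le T/d}(\bar\gamma_h(m)-\varepsilon)^+$,
$$
\sum_{k\in A}\sum_{n\le a_k}(f_k(n)-3\varepsilon)^+
\le2\sum_{t\le T}(e_t-2\varepsilon)^++\sum_{k\in A}Y_k
\le4d+2dH+2Y.\tag{5}
$$
The last inequality holds because $m_t$ takes each value at most $d$ times. Recall that $|A|\le12r$ and $d\le12r_h\le12r$.

For (a), insert $f_k+\varepsilon\le4\varepsilon+(f_k-3\varepsilon)^+$ in (4) and apply (5). Lemma 3(i) gives
$$dH\le6T\rho_h(T/d)\le72T\rho_h(T/r_h).$$

For (b), let $k\ne h$ and $n\le a_k$. Then $f_k(n)\ge f_k(a_k)\ge\gamma_k(a_k)\ge4\varepsilon$, so $f_k(n)+\varepsilon\le5(f_k(n)-3\varepsilon)^+$. Insert this in (4) and apply (5). By Lemma 3(i), the terms of $H$ with $m>N$ vanish, and $H\le3N\varepsilon$. ∎

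*Proof of Lemma 2.* Let $\hat y_t=\sum_Bw_t^By_t^B$. For every $t\le T$,
$$
\mathrm{Reg}(t)=Q_A(t)+\sum_{s\le t}(\hat y_s-y_s^A)+\sum_{s\le t}(y_s^{A_s}-\hat y_s)+\sum_{s\le t}\big(y_s^A-L(u^s_{j_s^A})\big).
$$
The first sum is at most $2\sqrt{T\log M}$ by (F2) in Appendix C. The second sum is a martingale, because $A_s$ has law $w_s$ given the past and $\xi^s$. The third sum and $\overline{\mathrm{Reg}}(t)-\mathrm{Reg}(t)$ are also martingales.

Apply (F1) to these three martingales with $a=\sqrt{\lambda/T}$ and $b=\sqrt{\lambda T}$. Each application fails with probability at most $e^{-8\lambda}\le\delta/16$. Since $Q_A$ is nondecreasing, with probability at least $1-3\delta/16$,
$$\mathcal R(T)\le Q_A(T)+2\sqrt{T\log M}+6\sqrt{T\lambda}.\tag{6}$$

If $T<r\lambda$, the lemma follows from $\mathcal R(T)\le T$. Otherwise take $\varepsilon=\sqrt{r\lambda/T}$ and combine (6) with Lemmas 4 and 5(a). The failure probability is at most $3\delta/16+\delta/7<\delta/2$. ∎

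*Proof of Theorem 1.* Fix $N>0$. Every envelope satisfies $U(n)\le\max\{n,N\}\,U(N)/N$. By (F1), outside an event of probability $\delta/16$, we have $-Z_h(n)\le(n+N)\sqrt{\lambda/N}$ for all $n$. Outside that event, either form of the envelope event implies
$$\rho_h(N)\le U(N)/N+2\sqrt{\lambda/N}.\tag{7}$$
Taking $N=T/r_h$ and applying Lemma 2 proves (3).

For the simultaneous bound, apply Lemma 2 and (7) at the horizons $2^j$, $j\ge0$, with confidence levels $\delta_j=\delta/(2(j+1)^2)$. The envelope event is the same for all $j$, and $\sum_j\delta_j<\delta$. Rounding $T$ up to a power of two at most doubles $U(T/r_h)$ and $\sqrt T$. For that power, $\log(e/\delta_j)\le C\log(e\log(eT)/\delta)$.

Finally, the algorithm does not depend on $\delta$. If $G_h\le U$ almost surely, then (3) holds for every $\delta$, and integrating the tail gives the bound in expectation. ∎

## 6 Limitations and Future Work

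The results are theoretical, and the constants have not been optimized. The analysis relies on nonnegative expected excess losses, so it does not cover adversarial environments.

M-FTL keeps training poor experts as scouts. It therefore does not control the top-$M$ regret studied in [1], which charges every trained expert.

Theorem 3 depends on the smallest gap. For fixed arms, finer bounds in terms of individual gaps are known [10], and it would be interesting to obtain them for learning experts. We also do not show that the $\log\log T$ term in the simultaneous version of Theorem 1 is needed in its present form.

---

# Appendix

Appendix A completes the upper bounds and proves Proposition 1. Appendix B proves Theorem 2. Appendix C states the standard tools (F1)–(F4).

## A Proofs

### A.1 Proof of Lemma 1

Let $d_k$ be the power of two in $[6r_k,12r_k)$. Then
$$\sum_k\frac1{d_k}\le\frac16\sum_k\Big(p_k+\frac1r\Big)\le\frac M3\le\lfloor M/2\rfloor.$$
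Process the experts in nondecreasing order of $d_k$. When expert $k$ is reached, each class already used in the current cell is a union of classes modulo $d_k$. If some class modulo $d_k$ is free, assign it to $k$. Otherwise start a new cell with $k$.

Every cell except the last has $\sum1/d_k=1$, so $J\le\lfloor M/2\rfloor$. Every cell has $\sum1/d_k\le1$, so its size is at most $12r$. ∎

### A.2 Proof of Lemma 4

Fix $k$. By (F1), with probability at least $1-2e^{-8ab}$, we have $|Z_k(i)|\le ai+b$ for all $i$. On this event, summation by parts gives
$$|\zeta_k(n)|=\frac2{n(n+1)}\Big|nZ_k(n)-\sum_{i<n}Z_k(i)\Big|\le3a+\frac{4b}n.$$
Choosing $a=y/6$ and $b=my/8$ shows that $\mathbb P(\bar\zeta_k(m)>y)\le2e^{-my^2/6}$. Hence $X_m=(\bar\zeta_k(m)-\varepsilon)^+$ satisfies
$$\mathbb P(X_m>y)\le2e^{-m\varepsilon^2/6}e^{-my^2/6}.$$

For an even integer $q\ge2$, integration gives $\mathbb EX_m^q\le2e^{-m\varepsilon^2/6}(q/2)!\,(6/m)^{q/2}$. Thus $\|X_m\|_q\le\sqrt{6q/m}\,e^{-m\varepsilon^2/(6q)}$. By Minkowski's inequality,
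$$\|Y_k\|_q\le\sqrt{6q}\int_0^\infty s^{-1/2}e^{-s\varepsilon^2/(6q)}\,ds=\frac{6\sqrt\pi\,q}{\varepsilon}\le\frac{11q}\varepsilon.$$

A second application gives $\|Y\|_q\le264rq/\varepsilon$. No independence between experts is needed. Choose an even $q\in[\lambda+1,\lambda+3]$. Markov's inequality then gives
$$\mathbb P\big(Y>264e\,rq/\varepsilon\big)\le e^{-q}\le\delta/7.\qquad∎$$

### A.3 Proof of Theorem 3

Replace $N$ by $\max\{N,1024\lambda/\Delta^2\}$. This preserves the hypothesis and changes $V$ by at most a constant factor. Let $A$ be the cell of $h$, and take $\varepsilon=\Delta/4$.

**Step 1: The cell of $h$.** We work on the envelope event and on the events of (7) and Lemma 4. Then $\rho_h(N)\le\Delta/8$, so Lemma 5(b) applies. For all $t$,
$$\sum_{k\in A\setminus\{h\}}q_k(t)\le CV,\qquad Q_A(t)\le G_h(t)+CV\le\frac{\Delta t}8+CV.\tag{8}$$
If $J=1$, this finishes the proof. Assume $J\ge2$.

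**Step 2: Weights of the other cells.** Let $b=\log(16M/\delta)/\Delta$, so that $b\le CV$. By (F1) and a union bound, with probability at least $1-\delta/16$,
$$\Big|\sum_{s\le t}y_s^B-tL^\star-Q_B(t)\Big|\le\frac{\Delta t}8+b\qquad\text{for all }B,t.$$
Combining this with (8), there is an absolute constant $C_1\ge1$ such that
$$\sum_{s<t}(y_s^B-y_s^A)\ge Q_B(t)-\tfrac38\Delta t-C_1V.$$

Let $B\ne A$ and $t>T_0:=\lceil8C_1V/\Delta\rceil$. Since $Q_B(t)\ge\Delta t$, the right side is at least $Q_B(t)/2$. Consequently,
$$w_t^B\le e^{-\eta_tQ_B(t)/2}\le e^{-\sqrt{2\Delta Q_B(t)\log J}}\le\frac1J\,e^{-\sqrt{\Delta Q_B(t)}/2}.$$
The second inequality uses $t\le Q_B(t)/\Delta$. For the third, split the exponent in half, and use $\Delta Q_B(t)\ge\Delta^2T_0\ge2\log J$ and $2\log J\ge1$.

The last expression decreases in $Q_B(t)$, and $Q_B$ is nondecreasing. Therefore
$$\sum_{B\ne A}\sum_{t>T_0}w_t^B\big(Q_B(t)-Q_B(t-1)\big)\le\int_0^\infty e^{-\sqrt{\Delta s}/2}\,ds=\frac8\Delta.$$
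The left side is the sum of the conditional expected costs of choosing a cell other than $A$ after $T_0$. By (F3), with probability at least $1-\delta/16$, the total pseudo-regret of these rounds is at most $16/\Delta+\log(16/\delta)\le CV$.

**Step 3: The first $T_0$ rounds.** The horizon $T_0$ is deterministic, so (6) applies to it. Using (8), $T_0\le CV/\Delta$ and $\lambda+\log M\le\Delta V$, we get $\overline{\mathrm{Reg}}(T_0)\le CV$.

Every round with $i_t\ne h$ is covered by one of the three steps. The total failure probability is at most $\delta+\delta/7+6\delta/16<2\delta$. Among the first $T$ rounds, those with $i_t=h$ cost at most $G_h(T)$. ∎

### A.4 Proof of Proposition 1

Let $B_t\ge0$ be nondecreasing. Play each expert once, and afterwards play a minimizer of
$$\frac{1}{n_k^t}\Big(\sum_{i\le n_k^t}x_{k,i}-B_t\Big).$$
Suppose that $\varepsilon_t\ge0$ is nonincreasing and that $R_h(n)\le B_t+n\varepsilon_t$ for all $n,t$. Let $t\le T$ be the last round in which $k$ is played, and let $n=n_k^t$. If $n\ge1$, comparing the indices of $k$ and $h$ gives
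$$R_k(n)\le B_t+n\varepsilon_t\le B_T+\sum_{i\le n}\varepsilon_{\tau_k(i)}.$$
The last play adds at most $1$. Summing over $k$ shows that, at every horizon,
$$\mathrm{Reg}(T)\le K(B_T+1)+\sum_{t\le T}\varepsilon_t.\tag{9}$$

(a) The claim is trivial if $T<K$. Otherwise put $N=T/K$, $B_t\equiv U(N)+\sqrt{\lambda N}$ and $\varepsilon_t\equiv B_t/N$. We have $U(n)\le U(N)(1+n/N)$. By (F1), with probability at least $1-\delta/16$, we also have $Z_h(n)\le\sqrt{\lambda N}(1+n/N)$ for all $n$. On the envelope event, (9) then applies at every horizon up to $T$. One more use of (F1) bounds $\overline{\mathrm{Reg}}-\mathrm{Reg}$ by $2\sqrt{T\lambda}$ on this range.

(b) Apply (9) with $B_t=\beta(t/K)^\alpha$ and $\varepsilon_t=\beta(t/K)^{\alpha-1}$, using $\sum_{t\le T}t^{\alpha-1}\le T^\alpha/\alpha$.

(c) On the constant instance, expert 2 is played $2R_0$ times in expectation. By Markov's inequality, with probability at least $1/2$ it is played at most $N=\lfloor4R_0\rfloor$ times. Now let its loss drop to $0$ after $N$ updates, so that $L^\star=0$ and $G_2\le N$. With probability at least $1/2$, the procedure never sees the drop and pays at least $1/2$ in every round. ∎

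## B Lower Bounds

Write $n_k$ for the number of updates of expert $k$ in the first $T$ rounds.

### B.1 The learning term

In the null game, each expert keeps a single decision of constant loss $1$. Set $p_k=\mathbb E_\emptyset[n_k]/T$. The budget constraint makes $p$ a priority vector.

Given $h$ and $U$, put
$$s=T/r_h,\qquad N=\lfloor2s\rfloor,\qquad\varepsilon=\min\{1,U(2s)/(2s)\}.$$
Change expert $h$ so that, after $N$ updates, it switches to a decision of constant loss $1-\varepsilon$. Then $h$ is optimal and $G_h(n)=\varepsilon\min\{n,N\}$. For $n\le N$ we have $\varepsilon n\le U(n)$, because $U(n)/n$ is nonincreasing. Monotonicity of $U$ then gives $G_h\le U$ everywhere.

Since $\mathbb E_\emptyset n_h\le s$, Markov's inequality gives $\mathbb P_\emptyset(n_h\le N)\ge1/2$. Run both games with the same internal randomness. On this event their transcripts agree, and every deployed decision has loss $1$. The pseudo-regret in the changed game is then
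$$\varepsilon T\ge\tfrac12\min\{T,r_hU(T/r_h)\}.$$
This proves Theorem 2(a).

### B.2 The statistical terms

These are standard change-of-measure arguments [8, 18]. Each expert has a single decision, and the losses are independent Bernoulli variables. If two games differ only in the mean of expert $h$, equal to $\mu$ and $\mu'$ respectively, the chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb P')=\mathbb E[n_h]\,\mathrm{kl}(\mu,\mu')\le\mathbb E[n_h]\,\frac{(\mu-\mu')^2}{\mu'(1-\mu')}.$$

**Case 1: $88\Delta^2T\le r\log(1/\delta)$.** Under $\mathbb P$, expert 1 has mean $1/2-\Delta$ and the others have mean $1/2$. Some $h\ne1$ has $\mathbb En_h\le MT/(K-1)\le2T/r$. Obtain $\mathbb P'$ by lowering its mean to $1/2-2\Delta$. Then
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le44\Delta^2T/r\le\tfrac12\log(1/\delta).$$

Let $E$ be the event that expert 1 is deployed at most $T/2$ times. The pseudo-regret is at least $\Delta T/2$ on $E$ under $\mathbb P$, and on $E^c$ under $\mathbb P'$. By (F4),
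$$\max\{\mathbb P(E),\mathbb P'(E^c)\}\ge\sqrt\delta/4\ge\delta.$$

**Case 2: $88\Delta^2T>r\log(1/\delta)$.** The hypothesis now gives $\log K>88\Delta^2T>\log16$. Under $\mathbb P_0$, all means are $1/2$. Under $\mathbb P_h$, the mean of expert $h$ is lowered to $1/2-\Delta$. Then $\mathrm{KL}(\mathbb P_h\|\mathbb P_0)\le4\Delta^2T$.

The events $E_h=\{h\text{ is deployed more than }T/2\text{ times}\}$ are disjoint. By (F4),
$$\frac1K\sum_h\mathbb P_h(E_h)\le\frac{4\Delta^2T+\log2}{\log K}\le\frac1{22}+\frac14<\frac12.$$
So for some $h$, the pseudo-regret is at least $\Delta T/2$ with $\mathbb P_h$-probability at least $1/2$. This proves Theorem 2(b).

On all the events used in this appendix, each advisor has produced only one distinct decision. Replaying or averaging its earlier decisions therefore changes nothing. ∎

## C Auxiliary results

**(F1) Line crossing.** Let $Z_n$ be a martingale with $Z_0=0$ whose increments conditionally lie in intervals of length one. For $a,b>0$,
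$$\mathbb P(\exists n:\ Z_n\ge an+b)\le e^{-8ab}.$$
Indeed, $\exp(8aZ_n-8a^2n)$ is a supermartingale by Hoeffding's lemma, and Ville's inequality applies. The same bound holds for $\pm Z_k(n)$ over the updates of expert $k$. This is because $S_t$ and $u_k^t$ are fixed before $\xi^t$ is drawn, so $\exp(\pm8aZ_k(n_k^t)-8a^2n_k^t)$ is a supermartingale in $t$.

**(F2) Exponential weights** [17, Theorem 2.3]. For any losses $y_t^B\in[0,1]$ of $J$ alternatives, the weights in Algorithm 1 satisfy, for every $T$,
$$\sum_{t\le T}\sum_Bw_t^By_t^B-\min_B\sum_{t\le T}y_t^B\le\sqrt{2T\log J}+\sqrt{(\log J)/8}\le2\sqrt{T\log J}.$$

**(F3) Nonnegative sums.** Let $X_t\in[0,1]$ be adapted, with conditional means $\mu_t$. With probability at least $1-\delta$,
$$\sum_{t\le T}X_t\le2\sum_{t\le T}\mu_t+\log(1/\delta)\qquad\text{for all }T.$$
This follows from $e^x\le1+2x$ on $[0,1]$ and Ville's inequality.

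**(F4) Testing inequalities.** For any event $E$, the Bretagnolle–Huber inequality [18, Theorem 14.2] states that
$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}.$$
For disjoint events $E_1,\dots,E_K$ and any $\mathbb P_0$, Fano's inequality [19] states that
$$\frac1K\sum_h\mathbb P_h(E_h)\le\frac{\frac1K\sum_h\mathrm{KL}(\mathbb P_h\|\mathbb P_0)+\log2}{\log K}.$$
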